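# Short Augmented Resolution Proofs by Counting Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dixon, Ginsberg, Luks and Parkes showed that augmented resolution, in which each clause carries a group of permutations, has polynomial-size refutations of pigeonhole problems, clique coloring problems and unsatisfiable sets of parity clauses. The first two are encoded with their global symmetry groups, and each parity clause with its own group of sign changes. This paper obtains all three results from one elementary lemma: if a backtrack search has $N$ states up to symmetry, and each state is split at a cost of at most $w$ resolutions, then $wN$ resolutions suffice. No intermediate clauses have to be designed. A short proof is also given that Boolean relevance-bounded learning is sound and complete, and uses polynomial memory for a fixed relevance bound.

## 1. Introduction

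This paper returns to the theory behind the ZAP satisfiability engine (Dixon, Ginsberg, Luks, & Parkes, 2004, referred to below as ZAP2). The central result there is that three standard sources of hard problems for resolution become easy when clauses are augmented with groups (ZAP2, Propositions 6.4, 6.6 and 6.11). I prove it with explicit bounds.

**Theorem 1.1** *With the encodings of ZAP2, recalled in Section 4, augmented resolution refutes:*

1. *the pigeonhole problem with $n+1$ pigeons and $n$ holes in at most $n(n+1)$ steps,*
2. *the clique coloring problem with $m$ nodes, a clique of size $n+1$ and $n$ colors in at most $1+2(n+1)\max(m,n)$ steps, and*
3. *any unsatisfiable set of parity clauses with $L$ variable occurrences in at most $L/2$ steps.*

*The refutations have polynomial size and can be constructed in polynomial time.*

The idea is to run the most naive search available and count its states up to symmetry. The following table contains nearly the whole argument.

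| problem | search state | orbits | cost per orbit |
|---|---|---|---|
| **pigeonhole** | the first few pigeons, in distinct holes | $n+1$ | $n$ |
| **clique coloring** | the first few clique elements, with distinct nodes and colors | $\le 2n+2$ | $\le\max(m,n)$ |
| **adding two parity clauses** | values for the first few of their $t$ shared variables | $t$ | $1$ |

Some comments on the table and on earlier work:

- **What becomes simpler.** ZAP2 gives a separate derivation for each row. For clique coloring it translates a pigeonhole invariant into $2^m$ clauses, sorts these into $m+1$ classes and runs a nested induction over them, reaching a bound of $O(m^2n^2)$. Here that argument is replaced by one resolution and the observation that injective lists of equal length differ by a permutation.

- **The symmetry rule.** Resolution with symmetries is due to Krishnamurthy (1985). Short refutations using global symmetries were given for pigeonhole problems by Urquhart (1999) and for clique coloring by Arai and Urquhart (2000). The polynomial bounds in the first two rows therefore predate ZAP2.

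- **Search modulo symmetry.** Examining one state per orbit is a familiar idea in constraint programming (Roney-Dougal, Gent, Kelsey, & Linton, 2004), and reading a search as a resolution proof is folklore. The closest work in proof complexity is Riazanov's (2018) on decision trees with symmetries, which includes clique coloring, and Gaevoy's (2026) on symmetric classes of assignments for binary pigeonhole formulas and grid Tseitin formulas.

I claim none of these ideas as new. I have not compared my clique coloring refutation step by step with those of Arai and Urquhart or Riazanov, and it may resemble theirs once written out. What is offered here is a single argument for all three rows that makes writing out the refutations unnecessary.

Section 2 defines the proof system. Section 3 proves the counting lemma, and Section 4 applies it. Section 5 reproves ZAP2's Theorem 2.9 on relevance-bounded learning, which is independent of the rest, and Section 6 concludes. No result of ZAP2 is assumed. Its Proposition 6.5, on the behavior of a particular search procedure, is a separate claim and is not treated here.

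## 2. Augmented Clauses and Resolution

A *clause* and a *partial assignment* are both sets of literals with no complementary pair. A partial assignment $P$ *falsifies* a clause $c$ if $\neg l\in P$ for every $l\in c$. Write $P+l$ for $P\cup\{l\}$. All groups are groups of permutations of the literals that commute with negation.

**Definition 2.1** *An* augmented clause *is a pair $(c,G)$ consisting of a clause and a group. Its* instances *are the clauses $c^g$ for $g\in G$, and it stands for their conjunction. It* admits *a group $H$ if every $h\in H$ agrees with some $g\in G$ on all the literals that occur in instances of $(c,G)$.*

In particular, $(c,G)$ admits every subgroup of $G$. If $(c,G)$ admits $H$, then $H$ maps instances of $(c,G)$ to instances.

**Definition 2.2** *Suppose that two augmented clauses, possibly equal, both admit $H$. Let $c_1$ and $c_2$ be instances of them that clash on exactly one variable, and let $c$ be the ordinary resolvent of $c_1$ and $c_2$. A* step *infers $(c,H)$. A* refutation *is a sequence of steps that produces the empty clause.*

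To say that both premises admit $H$ is to say that $H$ consists of what ZAP2 calls stable extensions. Every step is thus an augmented resolution in the sense of its Definition 5.9, with the chosen instances serving as base instances. No weakening rule is used.

## 3. Search Structure as Orbits

Fix a group $H$ and a set $C$ of augmented clauses that all admit $H$. Every step in this section labels its conclusion with $H$, so the derived clauses admit $H$ too.

**Definition 3.1** *A partial assignment is* closed *if it falsifies an instance of a clause in $C$ or of a clause derived so far. Otherwise it is* open.

Every extension of a closed assignment is closed, and so is every image of it under $H$. To close the empty assignment is to refute $C$.

**Definition 3.2** *A partial assignment $P$ can be* split *in two ways:*

1. *on a variable $x$ not valued by $P$, with* children *$P+x$ and $P+\neg x$, at* cost *$1$;*
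2. *on an instance $a$ of a clause in $C$, none of whose variables is valued by $P$, with children $P+l$ for $l\in a$, at cost $|a|$.*

**Lemma 3.3** *If all the children in a split of cost $w$ are closed, then at most $w$ steps close the parent.*

**Proof.** For a split on $x$, take instances falsified by $P+x$ and by $P+\neg x$. If one of them omits the variable $x$, then $P$ is closed already. Otherwise they clash on $x$ alone, because their other literals are all false under $P$, and $P$ falsifies their resolvent.

For a split on $l_1\vee\cdots\vee l_w$, put $P_j=P\cup\{\neg l_1,\ldots,\neg l_j\}$. Then $P_w$ is closed. Each $P_{j-1}+l_j$ is also closed, since it extends $P+l_j$. So the first case closes $P_{w-1},\ldots,P_0=P$ in turn, with at most one step for each. □

**Lemma 3.4 (Orbit counting)** *Let $\mathcal P$ be a family of partial assignments that meets at most $N$ orbits of $H$. Suppose that each member has a split of cost at most $w$ in which every child is either closed or a member of $\mathcal P$. Then at most $wN$ steps close every member of $\mathcal P$.*

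**Proof.** Take an open member of greatest size. Its children are larger, so they are all closed, and at most $w$ steps close it. This closes its entire orbit. After at most $N$ repetitions, no open member remains. □

The members of $\mathcal P$ will be called *states*. A state records the choices that were made and forgets the alternatives that were rejected, which keeps the number of orbits small.

In each application below, all states of the same size lie in one orbit, and the permutation relating two of them is explicit. The construction can therefore go through the sizes in decreasing order, storing one state of each size and an instance that it falsifies. This takes polynomial time. The groups are products of symmetric groups or vector spaces over $\mathrm{GF}(2)$, so they have short lists of generators. This accounts for the last sentence of Theorem 1.1, and it remains to count steps.

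## 4. Examples and Proof Complexity

The pigeonhole problem is worked here as a model. The remaining proofs follow the same pattern and appear in the appendix.

### 4.1 Pigeonhole Problems

Let $n\ge1$, let $p_{ij}$ say that pigeon $i$ occupies hole $j$, and let $G=S_{n+1}\times S_n$ permute the pigeons and the holes. The axioms are

$$(p_{11}\vee\cdots\vee p_{1n},\,G)\qquad\text{and}\qquad(\neg p_{11}\vee\neg p_{21},\,G).\tag{1}$$

**Proposition 4.1** *The axioms (1) have a refutation with at most $n(n+1)$ steps.*

**Proof.** Take $H=G$. The states are the sets $\{p_{1j_1},\ldots,p_{kj_k}\}$ with $0\le k\le n$ and $j_1,\ldots,j_k$ distinct. States of equal size differ by a permutation of the holes, so there are $n+1$ orbits. Split a state of size $k$ on the clause placing pigeon $k+1$. An occupied hole gives a closed child, and a free hole gives a state. Lemma 3.4 closes the empty state within $n(n+1)$ steps. □

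For three pigeons and two holes, the lemma produces the following six steps. The last row uses $\neg p_{12}$, which is an instance of $(\neg p_{11},G)$.

| state | split on | clauses derived |
|---|---|---|
| $\{p_{11},p_{22}\}$ | $p_{31}\vee p_{32}$ | $p_{31}\vee\neg p_{22}$, then $\neg p_{11}\vee\neg p_{22}$ |
| $\{p_{11}\}$ | $p_{21}\vee p_{22}$ | $p_{21}\vee\neg p_{11}$, then $\neg p_{11}$ |
| $\emptyset$ | $p_{11}\vee p_{12}$ | $p_{11}$, then the empty clause |

### 4.2 Clique Coloring Problems

There are $n+1$ clique elements $i,j$, there are $m$ nodes $u,v$, and there are $n$ colors $a$, where $m,n\ge1$. The variable $q_{iu}$ places element $i$ at node $u$, the variable $c_{ua}$ gives node $u$ color $a$, and $e_{uv}=e_{vu}$ asserts an edge. For $i\ne j$ and $u\ne v$, the axioms are

$$q_{i1}\vee\cdots\vee q_{im}\tag{2}$$

$$\neg q_{iu}\vee\neg q_{ju}\tag{3}$$

$$c_{u1}\vee\cdots\vee c_{un}\tag{4}$$

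$$e_{uv}\vee\neg q_{iu}\vee\neg q_{jv}\tag{5}$$

$$\neg e_{uv}\vee\neg c_{ua}\vee\neg c_{va}\tag{6}$$

with (3) and (4) imposed for every node. Each line is the set of instances of one clause augmented by the global group $G=S_{n+1}\times S_m\times S_n$.

**Proposition 4.2** *The axioms (2)–(6) have a refutation with at most $1+2(n+1)\max(m,n)$ steps.*

The search places a clique element, colors its node, and moves on to the next element. Up to renaming, it can do so without conflict in at most one way.

### 4.3 Parity Clauses

A parity clause is an equation $\sum_{x\in S}x\equiv b\pmod 2$, and $S$ is its *support*. A *flip* is a permutation that negates some variables and fixes the rest. Let $F_S$ be the group of flips that negate an even number of the variables in $S$. It acts transitively on the assignments to $S$ that violate the equation.

The equation is encoded as $(c,F_S)$, where $c$ is the clause on all the variables of $S$ that is falsified by one violating assignment. It makes no difference whether the group is allowed to negate variables outside $S$. For derived equations a looser notion is convenient.

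**Definition 4.3** *An augmented clause $(c,G)$* represents *an equation $E$ with support $S$ if $G$ consists of flips, $(c,G)$ admits $F_S$, and $c$ is falsified by some assignment to $S$ that violates $E$.*

By transitivity, every assignment to $S$ that violates $E$ then falsifies an instance of $(c,G)$. Each encoded axiom represents its equation, and only the empty clause can represent $0\equiv1$.

**Lemma 4.4** *Suppose that represented equations $E$ and $E'$ share exactly $t\ge1$ variables, and that $E+E'$ is not $0\equiv0$. Then at most $t$ steps yield a representation of $E+E'$.*

**Proposition 4.5** *An unsatisfiable set of parity clauses with $L$ variable occurrences has a refutation with at most $L/2$ steps. Given any set of parity clauses, a solution or such a refutation can be found in polynomial time.*

Adding two equations by removing their shared variables is also the plan in ZAP2, where the full group of stable extensions is computed. Here $F_S\cap F_T$ suffices, for supports $S$ and $T$, and Lemma 3.4 does the removal. Starting from a combination of equations that sums to $0\equiv1$ is standard. Schweitzer and Seebach (2021) use it to refute bounded-width linear systems with a local symmetry rule.

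Propositions 4.1, 4.2 and 4.5 together give Theorem 1.1.

## 5. Procedural Description

This section concerns ordinary Boolean clauses and relevance-bounded learning (Ginsberg, 1993; Bayardo & Miranker, 1996). The following is Procedure 2.8 of ZAP2, with its unit propagation included and its tail recursion written as a loop.

Let $C$ be a set of nonempty clauses on $v$ variables, and fix $k\ge0$. The procedure keeps an ordered partial assignment $P$ and a set $D$ of learned clauses, both initially empty. A clause is *relevant* if at most $k+1$ of its literals are not false under $P$. It is *unit* if one literal is unvalued and the others are false.

**Procedure 5.1 (RBL)** *Repeatedly apply the first rule that is applicable:*

1. ***Conflict.*** *Suppose $P$ falsifies some $d\in C\cup D$. Let $l$ be the latest entry of $P$ with $\neg l\in d$. Let $c$ be the resolvent of $d$ with the reason for $l$, or $d$ itself if $l$ was a branch. If $c$ is empty, report failure. Otherwise cut $P$ back to any prefix under which $c$ is relevant and not falsified, delete the irrelevant clauses from $D$, and add $c$ to $D$.*
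2. ***Propagation.*** *If a clause of $C\cup D$ is unit, append its unvalued literal to $P$, with that clause as the reason.*
3. ***Solution.*** *If $P$ satisfies $C$, return $P$.*
4. ***Branch.*** *Append any unvalued literal to $P$.*

A suitable prefix always exists in rule 1: cut just before the entry that falsified the last literal of $c$.

**Theorem 5.2** *However its choices are made, Procedure 5.1 terminates. It returns a solution if $C$ is satisfiable and reports failure otherwise. At all times $|D|\le(2v)^{k+1}$, so the memory used is polynomial for fixed $k$.*

The idea that a learned clause is identified by a few of its literals comes from ZAP2. The proof in the appendix attaches those literals to the clause once, when it is learned, and then deduces termination from the memory bound.

## 6. Conclusion

The three short refutations of ZAP2 have a common explanation: a naive search has only one state of each size, up to symmetry. For pigeonhole and clique coloring problems, the global group is enough to show this. For parity clauses, the same count is applied to two equations at a time, using the flips that preserve both.

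## Appendix A. Proofs

**Proposition 4.2** *The axioms (2)–(6) have a refutation with at most $1+2(n+1)\max(m,n)$ steps.*

**Proof.** Take $H=G$. One step on (5) and (6) gives an augmented clause whose instances are

$$\neg q_{iu}\vee\neg q_{jv}\vee\neg c_{ua}\vee\neg c_{va}\qquad(i\ne j,\ u\ne v).\tag{7}$$

Add it to the axioms. (If $m=1$, then (5)–(7) have no instances and this step is omitted.)

The states are the sequences, possibly empty, of the form

$$q_{1u_1},\ c_{u_1a_1},\ q_{2u_2},\ c_{u_2a_2},\ \ldots$$

in which the nodes $u_1,u_2,\ldots$ are distinct and the colors $a_1,a_2,\ldots$ are distinct. There are only $n$ colors, so a state has at most $2n+1$ literals. States of equal size differ by a permutation of nodes and colors, so there are at most $2n+2$ orbits.

Split a state of size $2k$ on (2) for element $k+1$, which exists because $k\le n$. A repeated node falsifies (3), and a new node gives a state.

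Split a state of size $2k+1$ on (4) for node $u_{k+1}$. A repeated color falsifies (7), and a new color gives a state.

Lemma 3.4, with $w=\max(m,n)$, closes the empty state. □

**Lemma 4.4** *Suppose that represented equations $E$ and $E'$ share exactly $t\ge1$ variables, and that $E+E'$ is not $0\equiv0$. Then at most $t$ steps yield a representation of $E+E'$.*

**Proof.** Let the supports be $S$ and $T$, with $S\cap T=\{y_1,\ldots,y_t\}$. The support of $E+E'$ is the symmetric difference $U$ of $S$ and $T$. Fix an assignment $Q$ to $U$ that violates $E+E'$. Let $C$ consist of the two representations, both of which admit $H=F_S\cap F_T$.

The states are the extensions of $Q$ by values for $y_1,\ldots,y_k$, where $0\le k<t$. Two states of equal size lie in one orbit: flip the variables on which they differ, and also flip $y_t$ if the number of these is odd. Split each state on $y_{k+1}$. A child is either a state or an assignment to all of $S\cup T$. In the latter case it violates $E+E'$, hence one of $E$ and $E'$, and so is closed.

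By Lemma 3.4, after at most $t$ steps $Q$ falsifies an instance $c$ of a given or derived clause. Write that clause as $(c,G)$. It admits $H$, and $G$ consists of flips, so its instances mention only variables of $U$.

Finally, any $f\in F_U$ negates numbers of variables in $S\setminus T$ and in $T\setminus S$ that have equal parity. Flip the same variables of $U$, and also $y_1$ if that parity is odd. The result lies in $H$ and agrees with $f$ on $U$. Thus $(c,G)$ admits $F_U$ and represents $E+E'$. □

**Proposition 4.5** *An unsatisfiable set of parity clauses with $L$ variable occurrences has a refutation with at most $L/2$ steps. Given any set of parity clauses, a solution or such a refutation can be found in polynomial time.*

**Proof.** Gaussian elimination finds, in polynomial time, either a solution or a sublist of the equations with sum $0\equiv1$. In the second case, any variable that occurs in the list occurs in at least two members. Replace two such members by their sum, using Lemma 4.4, or discard both if their sum is $0\equiv0$.

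This preserves the sum of the list. If the two members share $t$ variables, it takes at most $t$ steps and removes $2t$ variable occurrences. After at most $L/2$ steps no variables remain. Some member is then $0\equiv1$, and its representation is the empty clause. □

**Theorem 5.2** *However its choices are made, Procedure 5.1 terminates. It returns a solution if $C$ is satisfiable and reports failure otherwise. At all times $|D|\le(2v)^{k+1}$, so the memory used is polynomial for fixed $k$.*

**Proof.** Every learned clause follows from $C$, so any answer returned is correct.

No proper prefix of $P$ ever falsifies a clause of $C\cup D$. Indeed, $P$ is extended only when it falsifies nothing, and a cut leaves a proper prefix of the old $P$ that does not falsify the new clause. Each conflict is therefore caused by a literal $l$ just appended to an assignment $P^-$. The conflicting clause was unit under $P^-$, so $l$ was propagated and has a reason. The resolution removes the variable of $l$, which gives:

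$(*)$ *The new clause is falsified by $P^-$, while no clause already in $C\cup D$ is.*

*Memory.* When a clause is learned, call its $k+1$ most recently falsified literals its *tail*, taking all of them if there are fewer. Its other literals are falsified by a prefix of $P$, and we take the shortest such prefix. This prefix stays intact while the clause is in $D$, because cutting into it would leave at least $k+2$ literals unvalued.

Suppose a new clause had the same tail as some $d\in D$. Then $P^-$ would falsify the tail of $d$. It would therefore extend the prefix belonging to $d$ and falsify all of $d$, contrary to $(*)$. So the members of $D$ have distinct tails, and $|D|\le(2v)^{k+1}$. Besides $C$ and $D$, the procedure stores only $P$ and at most $v$ reasons.

*Termination.* An infinite run would contain infinitely many cuts. Let $h$ be the least length to which $P$ is cut infinitely often. From some time on, no cut goes below $h$, so the first $h$ entries of $P$ are fixed. Each later cut to length $h$ adds a clause that is new by $(*)$. That clause is relevant under the fixed entries, so it is never deleted. This contradicts the bound on $|D|$. □
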